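\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rn}{\tilde R}
\begin{document}

\title{Harmonic-Mean Capacity Theorems for $K$-Node Relay Networks with Two-Group Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the deterministic network in which $K$ nodes exchange private messages through one relay. The channel gains are arbitrary, and all traffic runs between two groups of nodes. We prove an upper bound that holds for all codes, and we construct a scheme from product Reed--Solomon codes. The two meet to first order as $K\to\infty$ for dense independent random demands with bounded second moments that satisfy a balance condition. The condition holds, for example, for identically distributed pairs. If a pair of nodes has mean unmatched demands $p$ and $q$ in its two directions, the optimal saving beyond pairwise XOR is $pq/(p+q)$. For finite $K$, the two meet exactly when the unmatched traffic consists of regular patterns of one bias between sets of equal-gain nodes. These results also hold for the generalized degrees of freedom of the Gaussian network. The capacity can lie strictly between the best detour scheme and the one-sided genie bound.
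\end{abstract}

\section{Introduction}
The deterministic model of Avestimehr, Diggavi and Tse \cite{adt} replaces a Gaussian link by a stack of noiseless bit levels. It has led to exact capacity regions for several networks built around a single relay. In \cite{pairs}, the multi-pair bidirectional network was solved by forwarding the XOR of opposite messages. In \cite{mokhtar}, the one-sided genie bound was introduced, together with detours, which send some bits through a third node. The three-user Y-channel was solved in \cite{ychan}. Zewail, Nafie, Mohasseb and El Gamal \cite{zewail} then showed that detours achieve the genie bound for four nodes with reciprocal gains, and conjectured that both tools extend to $K$ nodes. In \cite{cyclic}, the genie bounds were stated to be the degrees-of-freedom region of the $K$-user MIMO Y-channel when the relay has no more antennas than a user.

The downlink alone is an index coding problem. It has been studied with the corresponding tools, acyclic subgraph bounds and cycle codes \cite{neely,yu,uniprior,shuffle}, which are known not to meet in general \cite{uniprior}. In undirected wired networks, coding was recently shown to beat routing \cite{lili}. These results do not determine the relay capacity when the genie bound and the detours disagree.

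This paper determines it for a large class of networks with arbitrary, possibly non-reciprocal, gains. We consider \emph{two-group traffic}, in which every message goes from one group of nodes to the other, as in the two-way X relay channel \cite{xrelay}. Our upper bound holds for all such traffic. It is tight to first order for dense independent random demands under the moment and balance conditions of Theorem~\ref{random}. It is exactly tight for the regular traffic of Theorem~\ref{exact}. The examples show that both parts of the conjecture in \cite{zewail} fail, and that the statement in \cite{cyclic} fails for 14 single-antenna users.

The main step is an entropy inequality, Lemma~\ref{key}. Its proof borrows three ideas: the copy construction of Zhang and Yeung \cite{zy}, the mutual information form of hypercontractivity \cite{nair}, and filtration by slopes in the manner of Harder and Narasimhan \cite{hn}. The closest earlier inequalities we know are the bounds for linear exact-repair storage codes \cite{pk,emt,duursma}.

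Section II gives the model and the results. Section III describes the coding scheme, and Section IV proves the upper bound. Section V compares the capacity with detours and with the genie bound, and Section VI concludes. The Appendix treats random demands and the Gaussian network.

\section{Main Result}
Node $i$ has an uplink gain $n_{iR}$ and a downlink gain $n_{Ri}$, both positive integers. In each channel use, node $i$ places bits on the lowest $n_{iR}$ levels at the relay, which receives the sum modulo 2 on each level. The relay transmits a binary vector, and node $i$ receives its top $n_{Ri}$ bits. All nodes are full-duplex, and there are no direct links. Node $i$ has an independent uniform message of rate $R_{ij}$ for node $j$. Encoders may be nonlinear and may use everything received so far. The capacity region is the closure of the rate tuples that allow vanishing error probability, and we call its points achievable.

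The nodes are divided into groups $A$ and $B$, and $R_{ij}=0$ within a group. The letters $u$ and $v$ always denote nodes of $A$ and $B$, respectively. The \emph{unmatched rate} from $i$ to $j$ is $\Rn_{ij}=(R_{ij}-R_{ji})^+$.

All our bounds have the same form. For a node $m$, define the \emph{threshold sets}
\[
S_m=\{i:n_{iR}\le n_{mR}\},\qquad S'_m=\{j:n_{Rj}\le n_{Rm}\}.
\]
Given a \emph{saving} $s(S)$ for each set of nodes $S$, the conditions are
\begin{align}
\sum_{i\in S_m}\sum_j R_{ij}-s(S_m)&\le n_{mR}\quad\text{for all }m,\label{UL}\\
\sum_{j\in S'_m}\sum_i R_{ij}-s(S'_m)&\le n_{Rm}\quad\text{for all }m.\label{DL}
\end{align}
When savings $s_{uv}$ are given for pairs, $s(S)$ is their sum over the pairs inside $S$.

Call the weights $\theta_{ij}$ \emph{admissible} if $\theta_{ij}=\Phi(\phi_i-\phi_j)$, where the $\phi_i$ are real numbers and $\Phi$ is a continuous distribution function with
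\begin{equation}\label{logc}
\Phi(-x)=1-\Phi(x),\qquad \Phi(x)\Phi(y)\le\Phi\Big(\frac{x+y}{2}\Big)^2 .
\end{equation}
Thus $\theta_{ij}+\theta_{ji}=1$. The logistic distribution and the uniform distribution on $[-\frac12,\frac12]$ satisfy \eqref{logc}. The latter shows that any $\theta_{uv}\in[0,1]$ that depends only on $u$, or only on $v$, is admissible.

\begin{thm}[Upper bound]\label{upper}
For all gains and all admissible weights, every achievable two-group rate tuple satisfies \eqref{UL} and \eqref{DL} with
\begin{equation}\label{sup}
s_{uv}=\min(R_{uv},R_{vu})+\theta_{uv}^2\Rn_{uv}+\theta_{vu}^2\Rn_{vu}.
\end{equation}
\end{thm}

The minimum of $\theta^2p+(1-\theta)^2q$ over $\theta$ is $pq/(p+q)$, half the harmonic mean of $p$ and $q$. We read this as $0$ when $p=q=0$. Our main result is that this saving is attained for random demands. For a demand tuple $R$, let $\rho^*(R)$ be the largest $\rho$ such that $\rho R$ is achievable.

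\begin{thm}[Random demands]\label{random}
Fix $c,M>0$. For each $K$, take any non-random groups and gains, and let the pairs $(R_{uv},R_{vu})$ be independent. Put $p_{ij}=\E\Rn_{ij}$, and assume the following.
\begin{enumerate}
\item $\E R_{ij}^2\le M^2$ for all $i,j$.
\item The mean total outgoing demand and the mean total incoming demand of each node are at least $cK$.
\item \emph{(Balance)} For some admissible weights, $\theta_{uv}p_{uv}=\theta_{vu}p_{vu}$ for all $u,v$.
\end{enumerate}
Define
\begin{equation}\label{sbar}
\bar s_{uv}=\E\min(R_{uv},R_{vu})+\frac{p_{uv}\,p_{vu}}{p_{uv}+p_{vu}},
\end{equation}
and let $\bar\rho$ be the largest $\rho$ such that the rates $\rho\,\E R_{ij}$ satisfy \eqref{UL} and \eqref{DL} with savings $\rho\bar s_{uv}$. Then $\rho^*(R)/\bar\rho\to1$ in probability as $K\to\infty$.
\end{thm}

The balance condition holds in each of the following cases.
\begin{itemize}
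\item The law of $(R_{uv},R_{vu})$ is the same for all pairs, or depends only on $u$, or only on $v$.
\item The laws are arbitrary with $\E R_{uv}=\E R_{vu}$. Then $p_{uv}=p_{vu}$, and we take $\theta_{uv}=\frac12$.
\item The $R_{ij}$ are independent exponential variables with means $\mu_{ij}=x_iy_j>0$ (the gravity model). Then $p_{ij}=\mu_{ij}^2/(\mu_{ij}+\mu_{ji})$, and we take the logistic $\Phi$ with $\phi_i=2\ln(y_i/x_i)$.
\end{itemize}

There is also an exact result for finite $K$. A \emph{block} consists of $a$ nodes of $A$, $b$ nodes of $B$, and one directed arc for each of the $ab$ pairs. Each of its nodes in $A$ must have the same out-degree $k$, and each of its nodes in $B$ the same out-degree $l$. The \emph{bias} of the block is $\alpha=k/b$. Counting arcs gives $l/a=1-\alpha$.

\begin{thm}[Regular demands]\label{exact}
Suppose that $\Rn$ is a non-negative combination of the arc sets of blocks with a common bias $\alpha$. Suppose also that, in each block, nodes of the same group have the same gains. Then $R$ is achievable if and only if it satisfies \eqref{UL} and \eqref{DL} with
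\[
s_{uv}=\min(R_{uv},R_{vu})+\alpha(1-\alpha)\,|R_{uv}-R_{vu}|.
\]
\end{thm}

\begin{cor}\label{sos}
For all $K$ and all gains, if a two-group tuple $R$ is achievable, then $\frac34R$ is achievable by pairwise XOR and uncoded transmission. The constant $\frac34$ cannot be increased.
\end{cor}

In the corresponding real Gaussian network, the links have signal-to-noise ratios $P^{n_{iR}}$ and $P^{n_{Ri}}$. Its generalized degrees-of-freedom (GDoF) region is the closure of the set of limits, as $P\to\infty$, of achievable tuples divided by $\frac12\log P$.

\begin{thm}\label{gauss}
Theorems \ref{upper}--\ref{exact} hold, under the same assumptions, with the GDoF region in place of the deterministic capacity region.
\end{thm}

\section{Achievability}
We cut the messages into symbols of a finite field $\F$ and divide the symbols into \emph{pieces}. Each piece is given a linear code. The message symbols are arbitrary and need not form a codeword. The relay computes their syndrome, which is shorter than the piece by the dimension of the code.

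\subsection{The Simple Ordering Scheme (SOS)}
The SOS of \cite{zewail} uses two kinds of pieces. Two opposite symbols between the same nodes are given the repetition code. Their syndrome is their difference, and the saving is one symbol. Every remaining symbol is given the zero code, so it is sent uncoded.

\subsection{The Product Scheme (PS)}
We add a third kind of piece, with one symbol on each arc of a block. Arrange these symbols in an $a\times b$ array, with a row for each $u$ and a column for each $v$. Use the product code \cite{elias} whose rows lie in a $[b,k]$ Reed--Solomon code and whose columns lie in an $[a,l]$ Reed--Solomon code. It exists when $|\F|\ge\max(a,b)$, and its dimension is
\begin{equation}\label{dim}
kl=\alpha(1-\alpha)\,ab .
\end{equation}
Node $u$ knows $k$ entries of its row and wants the other $b-k$. Any $k$ positions form an information set of the row code. Hence $u$ can decode from the values of the $b-k$ parity checks of its row. The same holds for $v$ and its column.

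In all three kinds of pieces, a node therefore needs one parity check of the code for each symbol it wants.

\begin{lemm}\label{ach}
Give each block $\beta$ a weight $w_\beta\ge0$, so that the blocks containing the arc $i\to j$ have total weight at most $\Rn_{ij}$. Then $R$ is achievable if it satisfies \eqref{UL} and \eqref{DL} with
\begin{equation}\label{sach}
s(S)=\sum_{u,v\in S}\min(R_{uv},R_{vu})+\sum_{\beta\text{ inside }S}w_\beta k_\beta l_\beta .
\end{equation}
\end{lemm}

\begin{proof}
Take $N$ large. Use $\lfloor Nw_\beta\rfloor$ copies of each block and $\lfloor N\min(R_{uv},R_{vu})\rfloor$ opposite pairs for each $u,v$. Add uncoded symbols until the arc $i\to j$ carries $\lfloor NR_{ij}\rfloor$ symbols. These integer counts satisfy \eqref{UL} and \eqref{DL} with all gains multiplied by some integer $N'=N+O(1)$. If $\F=\F_{2^r}$, then $rN'$ channel uses provide these levels over $\F$.

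Let $V$ be the space of all symbol vectors, and let $C\subseteq V$ be the direct sum of the codes of the pieces.

\emph{Uplink.} Let $H_S$ be the image in $V/C$ of the vectors supported on the symbols sent by $S$. The code of each piece inside $S$ is mapped to zero. So \eqref{UL} gives $\dim H_{S_m}\le N'n_{mR}$. The sets $S_m$ are nested, and hence $V/C$ has a basis in which every $H_{S_m}$ is spanned by an initial segment. Node $m$ transmits the coordinates of the image of its own symbols, starting from the lowest level. They fit in its levels, and the relay receives the class of the whole symbol vector in $V/C$.

\emph{Downlink.} Let $\Lambda_S\subseteq C^\perp$ be the span of the checks needed by the nodes of $S$. A piece contributes to $\dim\Lambda_S$ at most the number of its symbols addressed to $S$. A piece inside $S$ contributes at most its length minus the dimension of its code. So \eqref{DL} gives $\dim\Lambda_{S'_m}\le N'n_{Rm}$. The relay chooses a basis in which every $\Lambda_{S'_m}$ is spanned by an initial segment, and sends the values of these checks from the top level down. Every node obtains the checks it needs.

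The relay forwards one batch while it receives the next. Letting the number of batches and $N$ grow proves the lemma.
\end{proof}

\section{Upper Bound Based on Successive Conditioning}
A one-sided genie reveals the messages node by node. We instead reveal a sequence of auxiliary variables, each chosen to maximize an entropy functional.

\subsection{An Entropy Inequality}
Fix admissible weights, and for $x,y\ge0$ put
\[
\psi_{uv}(x,y)=\min(x,y)+\theta_{uv}^2(x-y)^++\theta_{vu}^2(y-x)^+ .
\]
Since $\theta_{uv}^2+\theta_{vu}^2\le1$, this is the minimum of the linear forms
\[
\theta_{uv}^2x+(1-\theta_{uv}^2)y\qquad\text{and}\qquad(1-\theta_{vu}^2)x+\theta_{vu}^2y .
\]
It is therefore nondecreasing, concave and superadditive.

\begin{lemm}\label{key}
Let $X=(X_{ij})$ be jointly distributed finite-valued random variables, indexed by the ordered pairs of nodes from opposite groups. Let $\epsilon_i=H\big((X_{ji})_j\mid(X_{ij})_j\big)$. Then
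\begin{equation}\label{main}
H(X)\le\sum_{u,v}\psi_{uv}\big(H(X_{uv}),H(X_{vu})\big)+\sum_i\epsilon_i .
\end{equation}
\end{lemm}

\begin{proof}
Let $Z_i=(X_{ij},X_{ji})_j$ be the collection of variables at node $i$. Fix $\delta>0$. Choose $-\infty=\tau_0<\tau_1<\dots<\tau_T=+\infty$ so that the numbers
\[
\lambda_i^t=\Phi(\tau_t+2\phi_i)
\]
satisfy $\lambda_i^t-\lambda_i^{t-1}\le\delta$ for all $i,t$. They increase from $\lambda_i^0=0$ to $\lambda_i^T=1$. By \eqref{logc},
\begin{equation}\label{weights}
\lambda_i^t(1-\lambda_j^t)=\Phi(\tau_t+2\phi_i)\,\Phi(-\tau_t-2\phi_j)\le\theta_{ij}^2 .
\end{equation}

\emph{Step 1: the auxiliary variables.} For a finite-valued $Q$ jointly distributed with $X$, put
\[
\Gamma_t(Q)=H(X|Q)-\sum_{u\in A}\lambda_u^tH(Z_u|Q).
\]
Let $Q_0$ be constant, so that it maximizes $\Gamma_0$. For $0<t<T$, let $Q_t$ maximize $\Gamma_t$ among the finite-valued variables that determine $Q_{t-1}$. These variables may use additional randomness. The maximum exists: for each value of $Q_{t-1}$, it is the upper concave envelope of a continuous function on a simplex, and by Carath\'eodory's theorem it is attained by a finite mixture. Finally, let $Q_T=(Q_{T-1},X)$.

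For a function $Y$ of $X$, write $\Delta_t(Y)=H(Y|Q_{t-1})-H(Y|Q_t)$. These numbers are non-negative, and their sum over $t=1,\dots,T$ is $H(Y)$. We have
\begin{equation}\label{stepa}
\Delta_t(X)\le\sum_{u\in A}\lambda_u^t\Delta_t(Z_u).
\end{equation}
For $t<T$, this is the inequality $\Gamma_t(Q_t)\ge\Gamma_t(Q_{t-1})$. For $t=T$, it is subadditivity, since the $Z_u$ together contain all of $X$.

\emph{Step 2: a copy at each node of $B$.} The maximality of $Q_{t-1}$ gives $\Gamma_{t-1}(Q_{t-1},U)\le\Gamma_{t-1}(Q_{t-1})$ for every finite-valued $U$. Equivalently,
\begin{equation}\label{bl}
I(X;U|Q_{t-1})\ge\sum_{u\in A}\lambda_u^{t-1}I(Z_u;U|Q_{t-1}).
\end{equation}
Fix $v\in B$. Choose $U$ so that $(Z_v,Q_{t-1},U)$ has the same law as $(Z_v,Q_{t-1},Q_t)$, and so that $U$ is conditionally independent of $X$ given $(Z_v,Q_{t-1})$. The left side of \eqref{bl} is then $I(Z_v;U|Q_{t-1})=\Delta_t(Z_v)$.

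The variable $X_{uv}$ belongs to both $Z_u$ and $Z_v$. Hence
\[
I(Z_u;U|Q_{t-1})\ge I(X_{uv};U|Q_{t-1})=\Delta_t(X_{uv}),
\]
and the same holds for $X_{vu}$. Writing $x^t_{ij}=\Delta_t(X_{ij})$, we obtain
\begin{equation}\label{stepb}
\Delta_t(Z_v)\ge\sum_{u\in A}\lambda_u^{t-1}\max(x^t_{uv},x^t_{vu}).
\end{equation}

\emph{Step 3: decoding.} For a function $Y$ of $X$, summation by parts gives
\[
\sum_t\lambda_i^t\Delta_t(Y)=\sum_t(\lambda_i^t-\lambda_i^{t-1})H(Y|Q_{t-1}).
\]
The coefficients on the right are non-negative and sum to one. Also $H(Z_i|Q)\le\sum_jH(X_{ij}|Q)+\epsilon_i$ for every $Q$. Therefore, for every node $i$ of either group,
\begin{equation}\label{stepc}
\sum_t\lambda_i^t\Delta_t(Z_i)\le\sum_t\sum_j\lambda_i^tx^t_{ij}+\epsilon_i .
\end{equation}

\emph{Step 4: summation.} Sum \eqref{stepa} over $t$, add and subtract the terms for $B$, and apply \eqref{stepc} and \eqref{stepb}:
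\begin{align*}
H(X)&\le\sum_t\sum_{i\in A\cup B}\lambda_i^t\Delta_t(Z_i)-\sum_t\sum_{v\in B}\lambda_v^t\Delta_t(Z_v)\\
&\le\sum_{u,v}\sum_t\Big[\lambda_u^tx^t_{uv}+\lambda_v^tx^t_{vu}-\lambda_u^t\lambda_v^t\max(x^t_{uv},x^t_{vu})\Big]
+\sum_i\epsilon_i+\delta\sum_{i,j}H(X_{ij}).
\end{align*}
The last term pays for replacing $\lambda_u^{t-1}$ by $\lambda_u^t$. If $x^t_{uv}\ge x^t_{vu}$, the bracket equals
\[
\big(1-(1-\lambda_u^t)(1-\lambda_v^t)\big)x^t_{vu}+\lambda_u^t(1-\lambda_v^t)(x^t_{uv}-x^t_{vu}).
\]
By \eqref{weights}, this is at most $\psi_{uv}(x^t_{uv},x^t_{vu})$. The other case is symmetric. Superadditivity bounds the sum over $t$ by $\psi_{uv}(H(X_{uv}),H(X_{vu}))$. Letting $\delta\to0$ proves \eqref{main}.
\end{proof}

The lemma remains true when all entropies are conditioned on an arbitrary variable $G$. To see this, apply it to each conditional law and use the concavity of $\psi_{uv}$.

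Now consider codes of length $N$ with vanishing error probability. Any randomness in the codes may be fixed. Let $X$ consist of the messages between nodes of a set $S$. Suppose that $G$ determines the received sequences of the nodes of $S$ and the messages they send out of $S$. Each $i\in S$ can then decode from $G$ and $(X_{ij})_j$. By Fano's inequality the conditional $\epsilon_i$ are $o(N)$, so
\begin{equation}\label{use}
H(X|G)\le Ns(S)+o(N),
\end{equation}
with $s$ as in \eqref{sup}.

\subsection{The Downlink Upper Bound}
Let $S=S'_m$. The sequence $Y$ received by node $m$ determines the sequences received by all nodes of $S$. Let $W$ denote the messages addressed to $S$, let $W'$ denote all other messages, and take $G=(Y,W')$. All of $W$ can be decoded from $G$ and $X$. Hence
\[
Nn_{Rm}\ge I(W;Y|W')=H(W)-H(W|G)\ge N\sum_{j\in S}\sum_iR_{ij}-H(X|G)-o(N).
\]
Together with \eqref{use}, this proves \eqref{DL}.

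\subsection{The Uplink Upper Bound}
Let $S=S_m$, and let $Y$ be the sum of the sequences transmitted by the nodes of $S$. It occupies at most $n_{mR}$ levels. Let $W$ denote the messages sent by $S$, and let $W'$ denote all other messages.

By induction on time, $(Y,W')$ determines the transmissions of the nodes outside $S$, the signals of the relay, and all received sequences. In particular, the messages $W''$ from $S$ to its complement can be decoded from $(Y,W')$. With $G=(Y,W',W'')$, we get
\[
Nn_{mR}\ge I(W;Y|W')\ge N\sum_{i\in S}\sum_jR_{ij}-H(X|G)-o(N).
\]
Together with \eqref{use}, this proves \eqref{UL} and completes the proof of Theorem~\ref{upper}.

\subsection{Consequences}
\begin{proof}[Proof of Theorem~\ref{exact}]
By the assumption on the gains, a threshold set contains either the whole of a block or none of its pairs. Take $\theta_{uv}=1-\alpha$ in Theorem~\ref{upper}. A block of unit weight inside the set contributes
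\[
(1-\alpha)^2\,\alpha ab+\alpha^2\,(1-\alpha)ab=\alpha(1-\alpha)ab
\]
to the saving \eqref{sup}. By \eqref{dim}, it contributes the same amount to \eqref{sach}. Both savings thus equal the one in the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sos}]
Let $L$ be the left side of \eqref{UL} or \eqref{DL} for the savings $\min(R_{uv},R_{vu})$. It is at least the total unmatched rate inside the threshold set. Theorem~\ref{upper} with $\theta_{uv}=\frac12$ therefore shows that $\frac34L$ is at most the gain on the right side. Now apply Lemma~\ref{ach} with no blocks.

For sharpness, take a directed 4-cycle of rate $r$, with all gains equal to $n$. The SOS needs $4r\le n$, while Theorem~\ref{exact} allows $3r\le n$.
\end{proof}

\emph{Remark.} Lemma~\ref{key} also applies to exact-repair storage codes. Suppose that each of $d+1$ servers stores $\sigma$ bits and can be rebuilt from $\gamma$ bits sent by each of the other $d$. Let $X_{u_iv_i}$ be the content of server $i$, let $X_{v_ju_i}$ for $j\ne i$ be what it sends to rebuild server $j$, and let the other variables be constant. Optimizing a constant $\theta$ shows that the file has at most
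\[
\frac{(d+1)\,\sigma\, d\gamma}{\sigma+d\gamma}
\]
bits. The layered codes of \cite{layered} attain this at their corner points $d\gamma/\sigma=1,\dots,d$. These points are therefore optimal among all codes. For linear codes this was shown in \cite{pk,emt,duursma}, and for all codes with $d=3$ in \cite{tian}.

\section{Numerical Examples}
In this section all gains equal $n$. The genie bound then says that, for each ordering of the nodes, the forward messages have total rate at most $n$.

A detour scheme routes the messages along any paths through the nodes and applies the SOS to the resulting tuple $R'$. It needs $\sum_{i<j}\max(R'_{ij},R'_{ji})\le n$. Every such scheme satisfies
\begin{equation}\label{detour}
\sum_{u,v}\max(R_{uv},R_{vu})-\frac12\min\Big(\sum_{u,v}\Rn_{uv},\ \sum_{u,v}\Rn_{vu}\Big)\le n .
\end{equation}
To see this, put $d_{uv}=1$ and $d_{vu}=0$ whenever $R_{uv}\ge R_{vu}$, and put $d_{ij}=\frac12$ for all other distinct $i,j$. Arcs of length zero go only from $B$ to $A$, so $d$ satisfies the triangle inequality. Since $d_{ij}+d_{ji}=1$,
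\[
n\ge\sum_{i\ne j} d_{ij}R'_{ij}\ge\sum_{i\ne j} d_{ij}R_{ij}=\sum_{u,v}\Big(\max(R_{uv},R_{vu})-\tfrac12\Rn_{vu}\Big).
\]
Exchanging the groups gives \eqref{detour}.

\subsubsection*{Example 1}
Let $A$ be the seven points and $B$ the seven lines of the Fano plane. Each point sends at rate $r$ to the three lines through it, and each line sends at rate $r$ to the four points off it. This is a block with $k=3$ and $l=4$. By Theorem~\ref{exact}, the largest achievable rate is $r=n/37$. By \eqref{detour}, detours give at most $n/38.5$.

The genie bound allows $r=n/35$. Indeed, fix an ordering of the nodes, and number the points $1,\dots,7$ in that order. The number of forward messages is $28+\sum_v e(v)$, where $e(v)$ is the number of earlier points on the line $v$ minus the number of earlier points off it.
\begin{itemize}
\item If $e(v)\ge1$, then $v$ contains $1$, or $\{2,3\}$, or $\{4,5\}$. There are at most five such lines.
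\item If $e(v)\ge2$, then $v$ contains $\{1,2\}$ or lies in $\{1,2,3,4\}$. There are at most two such lines.
\item If $e(v)=3$, then $v=\{1,2,3\}$, and the preceding two lines coincide.
\end{itemize}
Hence $\sum_ve(v)\le7$.

By Theorem~\ref{gauss}, the gap between $n/37$ and $n/35$ persists in the Gaussian network. The downlink argument is the same for complex signals, so this example contradicts \cite[Theorem 1]{cyclic}.

\subsubsection*{Example 2}
Let $|A|=|B|=K/2$. Each pair has one message of unit demand, which independently goes from $A$ to $B$ with probability $\alpha\in[\frac12,1)$ and from $B$ to $A$ otherwise. To first order, the number of levels per pair is as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
 & general $\alpha$ & $\alpha=1/2$ & $\alpha=3/4$\\ \hline
Required by the genie bound & $\alpha$ & $0.5$ & $0.75$\\
Optimal (Theorem~\ref{random}) & $1-\alpha(1-\alpha)$ & $0.75$ & $0.8125$\\
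Required by \eqref{detour} for detours & $(1+\alpha)/2$ & $0.75$ & $0.875$\\
Used by the SOS & $1$ & $1$ & $1$
\end{tabular}
\end{center}
The first row follows from Hoeffding's inequality and a union bound over the $K!$ orderings. The genie bound is loose for every such $\alpha$, and detours are suboptimal whenever $\alpha>\frac12$.

\section{Conclusions}
For two-group traffic, one entropy inequality and one family of product codes give the capacity in two settings with unequal gains: exactly for regular demands, and to first order for balanced random demands. Neither the one-sided genie nor detours reach it in general.

The balance condition cannot simply be dropped. For example, let fixed unit demands circulate around four equal clusters that lie alternately in $A$ and $B$, with equal gains. Then \eqref{sbar} is zero, but Theorem~\ref{exact} saves a quarter of the load. We have not determined the capacity for general unbalanced demands, or when there is also traffic within the groups.

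\section*{Appendix}
\subsubsection*{Proof of Theorem~\ref{random}}
We may assume $M\ge1$. Put $f_{uv}=p_{uv}p_{vu}/(p_{uv}+p_{vu})$. We first show that blocks can be packed almost optimally in all threshold sets at once.

\begin{lemm}\label{pack}
Fix an integer $g\ge2$. For all large $K$, with probability at least $1-1/g$, there are block weights as in Lemma~\ref{ach} such that every threshold set $S$ satisfies
\[
\sum_{\beta\text{ inside }S}w_\beta k_\beta l_\beta\ge\sum_{u,v\in S}f_{uv}-O(MK^2/g),
\]
with an absolute implied constant.
\end{lemm}

\begin{proof}
Sort the nodes by uplink gain, and cut the list into $g$ intervals of size at most $\lceil K/g\rceil$. Do the same for the downlink gains. Color each pair $(u,v)$ by the intervals containing $u$, the intervals containing $v$, and the integers
\[
k=\lfloor gp_{uv}\rfloor,\qquad l=\lfloor gp_{vu}\rfloor .
\]
Since $k,l\le gM$, the number of colors does not depend on $K$.

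Let $h$ be a large constant, chosen below. Remove edge-disjoint monochromatic complete bipartite graphs with $h$ nodes in each group for as long as possible, and call them \emph{tiles}. A graph on $K$ vertices with no complete $h\times h$ bipartite subgraph has $O_h(K^{2-1/h})$ edges \cite{kst}. So only $o(K^2)$ pairs lie in no tile. The tiles do not depend on the realized demands.

Tiles with $kl=0$ are not used. Consider a tile with $k,l\ge1$, and put $a=k+l$. Each choice of distinct nodes $u_1,\dots,u_a$ and $v_1,\dots,v_a$ in the tile defines a block. It has the arc $u_x\to v_y$ if $(y-x)\bmod a\in\{0,\dots,k-1\}$, and the arc $v_y\to u_x$ otherwise. Its out-degrees are $k$ and $l$.

Give all choices the same \emph{nominal} weight, with total $h^2/(ga)$. By symmetry, the nominal load is $k/g$ on each arc $u\to v$ and $l/g$ on each arc $v\to u$. So it is at most $p_e$ on each arc $e$. The nominal saving per pair is
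\[
\frac{kl}{g(k+l)}\ge f_{uv}-\frac1g ,
\]
because the two partial derivatives of $pq/(p+q)$ are non-negative and sum to at most one. In an unused tile, $f_{uv}\le1/g$.

Now put $\xi_e=\Rn_e/p_e$ for the arcs of the tile. Then $\E\xi_e=1$ and $\E\xi_e^2\le g^2M^2$. Multiply the nominal weight of each choice by the product of $\xi_e$ over its arcs. The load on an arc $e$ becomes at most $\Rn_eJ_e$, where $J_e$ is the average, over the choices containing $e$, of the product of the other factors.

A block uses each pair only once. Hence $J_e$ has mean one and is independent of $\Rn_e$. Two of the products in $J_e$ are independent unless their blocks share a node other than the endpoints of $e$. This happens for a fraction $O_{g,M}(1/h)$ of the pairs of choices. Each product has second moment $O_{g,M}(1)$, so $\operatorname{Var}J_e=O_{g,M}(1/h)$. The expected excess of the load over $\Rn_e$ is therefore $O_{g,M}(h^{-1/2})$. In the same way, the total weight in the tile, divided by its nominal value, has mean one and variance $O_{g,M}(1/h)$.

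Remove the excess on each arc in turn by reducing the weights of blocks through it. Each unit of weight removed loses a saving of at most $g^2M^2$. The resulting weights are as required in Lemma~\ref{ach}. The shortfalls of the tiles from their nominal savings have expected sum $O_{g,M}(h^{-1/2})K^2$. Choose $h$ so that this is at most $K^2/g^2$. By Markov's inequality, the sum of the shortfalls is at most $K^2/g$ with probability at least $1-1/g$.

Finally, a threshold set $S$ consists of whole intervals and part of at most one more. If both nodes of a tiled pair lie in the whole intervals, then its entire tile lies in $S$. At most $K\lceil K/g\rceil+o(K^2)$ pairs inside $S$ are not of this kind, and each has $f_{uv}\le M$. The lemma follows.
\end{proof}

For a threshold set $S$, let $L(S)$ be the corresponding left side of \eqref{UL} or \eqref{DL}, evaluated at the rates $\E R_{ij}$ and the savings $\bar s_{uv}$. Since $\bar s_{uv}\le\frac12(\E R_{uv}+\E R_{vu})$, the second assumption gives
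\begin{equation}\label{large}
L(S)\ge c|S|K/2 .
\end{equation}

Fix $\varepsilon\in(0,1)$. From now on, implied constants depend only on $c$ and $M$. Consider four quantities: the demand sent by $S$, the demand addressed to $S$, the sum of $\min(R_{uv},R_{vu})$ inside $S$, and the saving \eqref{sup} inside $S$. Each is a sum of at most $|S|K$ independent terms of bounded variance. By Chebyshev's inequality, each is within $\varepsilon|S|K$ of its mean except with probability $O(1/(\varepsilon^2|S|K))$. There are at most two threshold sets of each size. So all these estimates hold together with probability $1-O(\log K/(\varepsilon^2K))$.

For the converse, use the weights from the balance condition. They give
\[
\theta_{uv}^2p_{uv}+\theta_{vu}^2p_{vu}=f_{uv},
\]
so \eqref{sup} has mean $\bar s_{uv}$. Each left side in Theorem~\ref{upper} is therefore at least $L(S)-2\varepsilon|S|K$.

For achievability, apply Lemma~\ref{pack} with $g\ge\varepsilon^{-2}$. If $|S|\ge\varepsilon K$, its error term is $O(\varepsilon|S|K)$. If $|S|<\varepsilon K$, the whole sum of the $f_{uv}$ inside $S$ is $O(\varepsilon|S|K)$. Each left side in Lemma~\ref{ach} is therefore at most $L(S)+O(\varepsilon|S|K)$.

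Both sets of conditions scale linearly when the demands and the block weights are multiplied by $\rho$. By \eqref{large}, $\rho^*(R)=(1+O(\varepsilon))\bar\rho$ with probability at least $1-\varepsilon^2-o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. \hfill$\square$

\subsubsection*{Proof of Theorem~\ref{gauss}}
The other results follow from Theorem~\ref{upper} and Lemma~\ref{ach}, so it suffices to transfer these two. Normalize all transmit powers and noise variances to one.

In the downlink bound, let $Y$ consist of the received sequences of all nodes of $S$. The Gaussian maximum entropy bound gives
\[
I(W;Y|W')\le\tfrac N2\log(1+KP^{n_{Rm}}).
\]
In the uplink bound, let $Y$ be the contribution of $S$ at the relay plus the noise at the relay. Include all downlink noise sequences in $W'$. Then $(Y,W')$ again determines all received sequences, and
\[
I(W;Y|W')\le\tfrac N2\log(1+K^2P^{n_{mR}}).
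\]
The rest of Section IV is unchanged. Dividing by $\frac12\log P$ gives Theorem~\ref{upper} for the GDoF region.

For achievability, fix $N$ and $N'$ as in Lemma~\ref{ach}, and fix $\varepsilon\in(0,1)$. The scheme works over every sufficiently large field. Use $\F_q$, where $q$ is the largest prime with $(Kq)^{N'}\le P^{(1-\varepsilon)/2}$. By Bertrand's postulate, $\log q=\frac{1-\varepsilon}{2N'}\log P-O(1)$.

Node $i$ writes its $N'n_{iR}$ symbols, taken in $\{0,\dots,q-1\}$, as the digits of an integer in base $Kq$. It scales this integer so that it arrives multiplied by $P^{\varepsilon/2}$, which respects the power constraint. The sum of the $K$ integers has no carries. The relay rounds to the nearest multiple of $P^{\varepsilon/2}$ and reduces the digits of the resulting integer modulo $q$.

The relay then transmits the number in $[0,1)$ whose digits in base $Kq$ are its downlink symbols. At node $j$, numbers that differ within the first $N'n_{Rj}$ digits arrive at least $\frac12P^{\varepsilon/2}$ apart. All rounding decisions are thus correct with probability tending to one as $P\to\infty$.

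By Fano's inequality, the mutual information between the symbols from $i$ to $j$ and their estimates is $(1-o(1))\lfloor NR_{ij}\rfloor\log q$ per batch. Independent random outer codes, used across batches, achieve these rates simultaneously. Hence the GDoF region contains the tuple with entries $(1-\varepsilon)\lfloor NR_{ij}\rfloor/N'$. Letting $N\to\infty$ and $\varepsilon\to0$ completes the proof. \hfill$\square$

\end{document}
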